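# The Optimal Angle of the Satellite System Graph on High Dimensional Uniform Data: Exact Search Cost and the Limit of Even Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph indices are a leading approach to nearest neighbor search. The Satellite System Graph (SSG) of Fu, Wang and Cai keeps the out-edges of each node at least an angle $\alpha\le60^\circ$ apart. Its authors hypothesize an optimal sparsity, observe best angles of $55^\circ$ and $60^\circ$, and suggest varying the angle between nodes. We determine how much such tuning can gain on uniform (Poisson) data in dimension $d\to\infty$. The task is to find the exact nearest neighbor of an unindexed query, and the cost is the number of scanned edges. Edge lengths and the starting distance are at most fixed multiples of the typical nearest neighbor distance.

We prove that the optimal cost on an SSG, over all adaptive traversals, is $F(\alpha)^{d+o(d)}$ for an explicit $F$. The unique best angle is $\arccos(12^{-1/4})\approx57.5^\circ$, where $F\approx1.27505$. We then consider *even* pruning rules, which ignore rejected candidates and favor no direction. With any fixed finite family of them, every traversal costs at least $1.2748^d$, even if it chooses the rule at each step. In this class, no design improves on the best single-angle SSG by more than $1.0002^d$.

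**Index Terms:** Nearest neighbors, Similarity search, High dimension, Lower bounds

## 1 Introduction

A graph-based search finds the nearest neighbor of a query by repeatedly reading the out-list of a known node. Its cost is roughly the degree times the number of lists read. Pruning lowers the first factor and raises the second.

SSG [1] controls this trade-off with one angle. Three questions about it remain open in [1].

**i. Which angle is best?** The guarantee stated for unindexed queries asks for $\alpha\le30^\circ$, while the experiments favor $55^\circ$ or $60^\circ$.

**ii. Can a better search do much more with the same graph?** The analysis follows a single greedy path. A search could also backtrack, restart, or infer where unseen points lie.

**iii. Can a better pruning strategy do much more?** One could mix angles, or spread the edges evenly in some other way.

We answer these questions for high dimensional Poisson data, in the model of Sec. 2.2. Our contributions are the following.

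**1)** For every fixed $\alpha\le60^\circ$ and bounded candidate radius, we find the exact exponent of the search cost. The lower bound holds for every adaptive traversal.

**2)** We obtain the optimal angle, $57.5^\circ$, in closed form. It costs about $1.275^d$, against $2^d$ at $30^\circ$.

**3)** We prove a lower bound of $1.2748^d$ for all finite mixtures of even rules. These include SSGs of any acute angle, and radius graphs and $k$-nearest neighbor graphs of exponential degree.

## 2 Background

### 2.1 Notations

Normalize volume in $\mathbb R^d$ so that the ball $B(p,\ell)$ has volume $\ell^d$. The dataset $X$ is a Poisson process of unit intensity. The query is the origin, and $r$ is its nearest neighbor. Since $\Pr(|r|>\rho)=e^{-\rho^d}$, the distance $|r|$ tends to $1$. The *level* of a point $p$ is $|p|^2$.

Let $\sigma$ be the uniform probability measure on the unit sphere, and let $\mu(\theta)$ be the measure of a cap of angular radius $\theta$. All parameters stay fixed as $d\to\infty$. The letter $c$ denotes positive constants, and "w.h.p." means with probability $1-o(1)$.

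### 2.2 The Index and the Search

**Definition 1 (SSG).** Let $0<\alpha<90^\circ$ and $1/\sin\alpha<L\le\infty$. In $\mathrm{SSG}(\alpha,L)$, each node $p$ scans the other points of $B(p,L)$ by increasing distance. It keeps $s$ unless an already kept $s'$ has $\angle sps'<\alpha$.

The case $L=\infty$ is the exact SSG. Finite $L$ models the limited candidate set of NSSG, the practical variant in [1].

**Definition 2 (Search).** Fix $R\ge2$. A search initially knows all data points at distance at least $\sqrt2$ from the query. In each step it *expands* a known node in $B(0,R)$. It learns the coordinates of that node's out-neighbors and pays their number. Other computation and randomness are free. The search *succeeds* if it learns $r$.

For finite $L$ and $R\ge L+2$, confinement to $B(0,R)$ loses nothing, because farther nodes reveal no new point. The model then includes Algorithm 1 of [1] with any pool size and any initially known entry points.

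### 2.3 Closely Related Works

**i. Greedy walks with restarts.** Laarhoven [2] analyzes threshold graphs on random spherical data. His walk takes small steps to a critical distance, attempts one leap to the answer, and restarts on failure. He asks whether this analysis is pessimistic and whether lower bounds can be proved. Related multi-step descents appear in the heuristic analysis of the randomized slicer [3].

**ii. Beam search.** For near neighbor graphs on dense uniform data, Prokhorenkova and Shekhovtsov [4] obtain the exponential factor $2^{d/2}$ for greedy search. With beam search they obtain $(27/16)^{d/2}\approx1.299^d$.

**iii. Lower bounds.** Indyk and Xu [5] and Daliri et al. [6] study worst-case inputs, and [6] also bounds pure greedy search. Lu [7] studies when greedy search on random spherical data is exact from every entry point.

**iv. Random greedy packing.** On random data, SSG pruning is random sequential addition [8] of spherical caps. Related processes are analyzed by tracking degrees and codegrees [9], [10]. We use that method, including the one-sided concentration idea of [10], together with a stability estimate for the cap-averaging operator.

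**v. Differences regarding this work.** Our upper bound carries Laarhoven's strategy over to SSG, and its exponent is the flat-space form of his expression. The main contributions are the two lower bounds and the optimal angle they establish. To our knowledge, no matching lower bound was known for unrestricted traversals, even on threshold graphs.

## 3 Methodology

### 3.1 Motivation

A node of $\mathrm{SSG}(\alpha,L)$ keeps almost every point closer than $1/\sin\alpha$. For $\alpha>45^\circ$, these edges allow steady progress down to distance $1/\sin2\alpha>1$ from the query. Closer nodes are harder to find.

We assign to each level a *price*, a lower bound on the cost per node discovered there. If every way of producing such nodes from other nodes costs more than that price, adaptivity cannot lower it. This argument needs only two properties of the pruning rule.

### 3.2 Even Rules and Their Search Cost

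A *rule* assigns an out-list to each node $p$ of each dataset $X$. Its *acceptance region* $Z_X(p)$ consists of the points $s$ that would be on the list of $p$ in the dataset $X\cup\{s\}$.

**Definition 3 (Even rule).** A rule is *even with parameter* $x>1$ if it has the following properties.

**(E1)** Adding a point outside $Z_X(p)$ does not change the list of $p$.

**(E2)** For every fixed $R$, place a node at any $p\in B(0,R)$. With probability at least $1-e^{-d^2}$, its degree is at least $x^{d/2-o(d)}$, and for all $z\in[1,2]$,
$$\mathrm{vol}\big(Z_X(p)\cap B(0,\sqrt z)\big)\le e^{o(d)}\int_{B(0,\sqrt z)}\min\Big\{1,\Big(\frac{\sqrt x}{|s-p|}\Big)^d\Big\}\,ds+e^{-d}.$$
The $o(d)$ terms are uniform in $p$ and $z$.

Condition (E2) formalizes the satellite principle: at each edge length, no direction receives much more than its share of the degree. Linking to all points within $\sqrt x$ is even. So is linking to the $\lceil x^{d/2}\rceil$ nearest points, by the Chernoff bound.

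**Theorem 1.** *$\mathrm{SSG}(\alpha,L)$ is even with parameter $x=1/\sin^2\alpha$. If $L<\infty$, then w.h.p. all nodes in $B(0,R)$ have degree $x^{d/2+o(d)}$.*

Define
$$F(\alpha)=\begin{cases}1/\sin\alpha,&0<\alpha\le45^\circ,\\[1mm]\Big[1-\Big(\cos^3\alpha+\dfrac1{4\cos\alpha}\Big)^2\Big]^{-1/2},&45^\circ\le\alpha\le60^\circ.\end{cases}$$

**Theorem 2.** *Fix $0<\alpha\le60^\circ$ and $0<\varepsilon<1$, and consider searches on $\mathrm{SSG}(\alpha,L)$ in the sense of Definition 2.*

*(a) For $L\le\infty$, every search succeeds within cost $(F(\alpha)-\varepsilon)^d$ with probability $o(1)$.*

*(b) For $L<\infty$, a descent with random restarts succeeds w.h.p. within cost $(F(\alpha)+\varepsilon)^d$.*

*(c) $F$ has its unique minimum at $\alpha^*=\arccos(12^{-1/4})$, where $F(\alpha^*)=\big(1-\frac2{3\sqrt3}\big)^{-1/2}$.*

**Theorem 3.** *Fix any finite family of even rules, and let the search choose a rule for each expansion. Every such search succeeds within cost $1.2748^d$ with probability $o(1)$.*

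The proofs are in the Appendix.

## 4 Results and Analysis

| $\alpha$ | $30^\circ$ | $45^\circ$ | $50^\circ$ | $55^\circ$ | $57.5^\circ$ | $60^\circ$ |
|---|---|---|---|---|---|---|
| $F(\alpha)$ | 2.000 | 1.414 | 1.323 | 1.280 | **1.275** | 1.281 |

1) The optimum lies between the two angles that perform best in [1], and those two have nearly equal cost.

2) The behavior changes at $45^\circ$. Up to that angle, $(1+\varepsilon)^d$ expansions suffice for every $\varepsilon>0$. From there to $60^\circ$, exponentially many are necessary.

3) The proof of Theorem 2(a) uses only evenness. It therefore shows that Laarhoven's single leap is optimal in our model for radius graphs with $4/3\le x<2$.

4) Theorem 3 covers per-node angles drawn independently from a finite set, since the search can draw them itself. It also covers angles chosen during the query.

## 5 Discussion and Limitations

1) The results are asymptotic and concern uniform data. They omit the cost of reaching $B(0,R)$, which depends on the dataset size. They prove nothing about the real datasets in [1].

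2) Our upper bound uses restarts. We do not prove that the fixed-pool search of [1] attains $F(\alpha)$.

3) Theorem 3 is not a bound for all graph indices. We do not claim it for hierarchies, for NSSG's reverse-edge step, or for angles assigned by inspecting the whole dataset. The exact optimal base for mixtures, between $1.2748$ and $F(\alpha^*)$, remains open.

## 6 Conclusion

On high dimensional Poisson data with bounded candidate radius, the optimal sparsity hypothesized for SSG exists and occurs at $\cos^4\alpha=1/12$. At that angle, SSG is within a factor $1.0002^d$ of the best that any traversal can achieve with finitely many even rules.

## Appendix: Theoretical Analysis

We use three standard facts.

- **Caps.** For $\theta\le90^\circ$, $\mu(\theta)\le\sin^{d-1}\theta$. For fixed such $\theta$, $\mu(\theta)=(\sin\theta)^{d+o(d)}$.
- **Mecke's formula [11].** For $f\ge0$, $\mathbb E\sum_{s\in X}f(s,X)=\int\mathbb Ef(s,X\cup\{s\})\,ds$. The analogous formula holds for tuples of distinct points.
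- **Freedman's inequality [12], for compensated jump processes.** Suppose a martingale has jumps bounded above by $\kappa\ge0$ and predictable quadratic variation at most $V$. The probability that it ever exceeds its initial value by $\lambda$ is at most $\exp(-\lambda^2/(2V+2\kappa\lambda))$.

### A.1 Proof For Theorem 1

Write $\mu=\mu(\alpha)$. Let $C_u$ be the cap of radius $\alpha$ around $u$, and put $Kf(u)=\mu^{-1}\int_{C_u}f\,d\sigma$.

**Lemma 1.** *Uniformly for $0\le t\le d$, $\|e^{-tK}\|_{\infty\to\infty}\le e^{o(d)}$.*

*Proof.* By the Funk–Hecke and Laplace formulas [13], $K$ acts on spherical harmonics of degree $j$ with eigenvalue
$$\lambda_j=\mathbb E\,\zeta^j,\qquad \zeta=V+i\sqrt{1-V^2}\,Y.$$
Here $V=\langle u,v\rangle$ for $v$ uniform in $C_u$, and $Y$ is a coordinate of an independent uniform point of $\mathbb S^{d-2}$. Always $|\zeta|\le1$.

Except with probability $e^{-cd^{1/3}}$, we have $|Y|\le d^{-1/3}$ and $\cos\alpha\le V\le(1+\cos\alpha)/2$. Then $|\zeta|\le1-c$ and $\arg\zeta=O(d^{-1/3})$, so $\operatorname{Re}\zeta^j\ge0$ for $j\le d^{1/4}$. With $\epsilon_d=e^{-cd^{1/4}}$, it follows that
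$$\lambda_j\ge-\epsilon_d\ \text{ for all }j,\qquad|\lambda_j|\le\epsilon_d\ \text{ for }j>d^{1/4}.$$

The harmonics of degree at most $d^{1/4}$ span $e^{o(d)}$ dimensions, and $\operatorname{tr}K^2=1/\mu$. For $n=\lceil d^{4/5}\rceil$, rotation invariance gives
$$\|K^n\|_{2\to\infty}^2=\operatorname{tr}K^{2n}\le e^{o(d)}+\epsilon_d^{2n-2}/\mu=e^{o(d)}.$$
Taylor's theorem gives $e^{-tK}=\sum_{j<n}(-tK)^j/j!+t^nK^nE$, where $\|E\|_{2\to2}\le e^{t\epsilon_d}\le2$. Since $\|K\|_{\infty\to\infty}=1$ and $d^n=e^{o(d)}$, the lemma follows. ∎

Fix a node $p$. Give a candidate at distance $\ell$ the arrival time $t=\ln(1+\mu\ell^d)$. Candidate directions then arrive as a Poisson process of intensity $\mu^{-1}e^t\,dt\,d\sigma$. Let $U_t$ be the set of directions outside the caps $C_v$ of all directions $v$ kept by time $t$. An arrival is kept exactly when its direction is still uncovered. We run this process for all $t$; a finite $L$ only stops it early.

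**Lemma 2.** *Fix $C$ large enough that $\tau=e^{-Cd}\le\mu^2$. With probability at least $1-\exp(-e^{cd})$, all $t\le Cd$ and all caps $A$ satisfy*
$$\sigma(U_t\cap A)\le4e^{-t}(\sigma(A)+\tau).$$

*Proof.* Put
$$\nu_t=e^t\mathbf 1_{U_t},\qquad g_t=\int_0^t(K\nu_{t'}-1)\,dt',\qquad w_t=\nu_te^{g_t}.$$
An uncovered direction $u$ becomes covered at rate $K\nu_t(u)$. Hence $w_t(u)$ is a martingale starting at $1$. Write $w_t(A)=\int_Aw_t\,d\sigma$, similarly $\nu_t(A)$, and $\sigma^+(A)=\sigma(A)+\tau$.

Fix an angle $0<\delta<\alpha/2$ with $\mu(\delta)\le\tau^2e^{-d}$. If $\angle(u,v)\ge\delta$, then $C_u\cap C_v$ lies in a cap of radius $\arccos(\cos\alpha/\cos(\delta/2))<\alpha$. So we can choose $\eta=e^{-c_0d}$, with $0<c_0<1/3$, such that
$$\sigma^+(C_u\cap C_v)\le\mu\eta^3\quad\text{whenever }\angle(u,v)\ge\delta.$$

Let $\mathcal A$ be the family of intersections of two caps of arbitrary radii. Consider the bounds
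$$\sup_{U_t}|g_t|\le\eta^{2/3},\qquad\sup_{A\in\mathcal A}\frac{w_t(A)}{\sigma^+(A)}\le2.\tag{1}$$
Both suprema are continuous between arrivals and never jump upward. Let $T$ be the first time that either reaches its bound, or $Cd$ if that is earlier. On $[0,T]$, (1) holds, so $\nu_t\le2w_t$ and $w_t\le2/\tau$. It suffices to show that, with the stated probability, both bounds are strict at $T$.

**1) Concentration.** Fix $A\in\mathcal A$. The martingale $w_t(A)$ has only downward jumps. Its predictable quadratic variation grows at rate
$$\iint_{A\times A}w_t(u)w_t(v)\frac{\nu_t(C_u\cap C_v)}{\mu}\,d\sigma(u)\,d\sigma(v).$$
Before $T$, the fraction is at most $4\eta^3$ when $\angle(u,v)\ge\delta$, and at most $8$ otherwise. For each $u$, the latter $v$ have $w_t$-mass at most $2\mu(\delta)/\tau\le2\eta^3\sigma^+(A)$. The rate is therefore at most $48\eta^3\sigma^+(A)^2$. By Freedman's inequality, except with probability $\exp(-c/(\eta d))$,
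$$w_t(A)\le\sigma(A)+\eta\sigma^+(A)/4\quad\text{for all }t\le T.$$

For a lower bound, fix $v$. Split the martingale $w_t(C_v)-\mu$ into two compensated sums of jumps, according to whether the kept direction is within angle $\delta$ of $v$.

- The far part has jumps of absolute size at most $2\mu\eta^3$, and it obeys the same variation bound. It stays above $-\eta\mu/2$ until $T$, except with probability $\exp(-c/(\eta d))$.
- If $v$ is within angle $\alpha/2$ of $U_t$, the near part has had no jump by time $t$. It is then nonnegative.

Take a union bound over a net of centers and radii with mesh $e^{-d^2}$ and size $e^{O(d^3)}$. Rounding to the net changes any $w_t(A)$ by $O(de^{-d^2}/\tau)=o(\eta\tau)$. Thus, with the stated probability, $w_t(A)\le\sigma(A)+\eta\sigma^+(A)/2$ for all $A\in\mathcal A$ and $t\le T$. In particular, the second bound in (1) is strict.

Let $W_t$ be multiplication by $w_t$, and let $\Pi f=\int f\,d\sigma$. The kernel of $KW_tK$ is $w_t(C_u\cap C_v)/\mu^2$. On the same event, for $t\le T$, we have
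$$Kw_t\le1+\eta\ \text{ everywhere},\qquad Kw_t\ge1-\eta\ \text{ on }U_t,\tag{2}$$
$$KW_tK\le K_+K\ \text{ pointwise as kernels},\qquad K_+=(1+\eta)K+\eta\Pi.\tag{3}$$

**2) Stability.** The rest is deterministic. By (1) and (2), on $U_t$,
$$\partial_tg_t=K(w_te^{-g_t})-1=-KW_tg_t+\xi_t,\qquad|\xi_t|\le2\eta.$$
Put $\Delta=\frac12\ln(1/\eta)\le d$, and let $t_0\le t\le\min(t_0+\Delta,T)$. On $U_t$, the function $f_t=g_{t_0}+\int_{t_0}^t\xi_{t'}\,dt'$ has absolute value at most $\Phi=\sup_{U_{t_0}}|g_{t_0}|+2\eta\Delta$.

The sets $U_t$ decrease, and $W_t$ reads only values on $U_t$. Iterating the integral equation therefore gives, on $U_t$,
$$g_t=f_t+\sum_{j\ge1}(-1)^j\int_{t\ge t_1\ge\dots\ge t_j\ge t_0}KW_{t_1}\cdots KW_{t_j}f_{t_j}\,dt_1\cdots dt_j.\tag{4}$$

For $v\in U_t$, consider the three positive measures
$$m=(KW_{t_1}\cdots KW_{t_j})(v,\cdot),\quad m'=(K^jW_{t_j})(v,\cdot),\quad m''=(K_+^{j-1}KW_{t_j})(v,\cdot).$$
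By (3), $m\le m''$, and clearly $m'\le m''$. By (2):

- $m$ has mass at least $(1-\eta)^j$;
- $m''$ has mass at most $(1+2\eta)^j$;
- $m''-m'$ has mass at most $(1+2\eta)^j-1$.

Hence $\|m-m'\|_1\le5j\eta(1+2\eta)^{j-1}\le5\eta2^j$.

Replacing every $m$ by $m'$ changes (4) by at most $5\eta e^{2\Delta}\Phi=5\Phi$. After the replacement, the series sums to
$$-\int_{t_0}^te^{-(t-t')K}KW_{t'}f_{t'}\,dt'.$$
Lemma 1 now gives $\sup_{U_t}|g_t|\le e^{o(d)}\Phi$. A constant number of intervals of length $\Delta$ cover $[0,T]$, and $g_0=0$. Thus $\sup_{U_T}|g_T|\le\eta e^{o(d)}<\eta^{2/3}$. ∎

*Proof of Theorem 1.* A rejected candidate affects no later decision, which gives (E1).

At distance $\ell<L$ from $p$, the acceptance region has direction set $U_t$, where
$$e^{-t}=\frac1{1+\mu\ell^d}\le e^{o(d)}\min\{1,(\sqrt x/\ell)^d\}.$$
A sphere around $p$ meets $B(0,\sqrt z)$ in a cap, and only $\ell\le R+2$ matters. Choose $C$ so that $t\le Cd$ covers these distances and $4\tau(R+2)^d\le e^{-d}$. Integrating Lemma 2 over $\ell$ gives the volume bound in (E2).

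Until $1/(2\mu)$ candidates have been kept, each new one is kept with conditional probability at least $1/2$. The expected number of candidates exceeds $1/\mu$ by an exponential factor. Chernoff bounds give the required lower bound on the degree.

If $L<\infty$, enlarge $C$ to cover all $\ell\le L$. Before $T$, candidates are kept at rate at most $8/\mu$. So the degree is $O(d/\mu)$, except with probability $\exp(-e^{cd})$. By Mecke's formula, the expected number of exceptional nodes in $B(0,R)$ is $o(1)$. ∎

### A.2 The Price Lemma

For $x\ge1$ and $y,z\in[1,2]$, define
$$\psi(k)=k-\frac{(k+y-z)^2}{4y},\qquad h_x(y,z)=\psi(\min\{x,y+z\}).$$
The function $\psi$ increases up to $k=y+z$ and then decreases. Also $h_x(y,z)\ge1-y/4\ge1/2$.

**Lemma 3.** *If a node $p$ of level at least $y$ satisfies the volume bound in (E2), then*
$$\mathrm{vol}\big(Z_X(p)\cap B(0,\sqrt z)\big)\le e^{o(d)}h_x(y,z)^{d/2}.$$

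*Proof.* The integrand in (E2) is a mixture of indicators of balls centered at $p$. The integral therefore does not increase with $|p|$, and we may take $|p|^2=y$.

Use polar coordinates around $p$, in which only radii $\ell\le2\sqrt2$ contribute. If $z>y$, the radii with $\ell^2\le z-y$ contribute at most $(z-y)^{d/2}$, and $z-y=\psi(z-y)\le h_x$.

At any other radius, the intersection with $B(0,\sqrt z)$ is empty or is a cap of radius $\theta_\ell\le90^\circ$, where
$$\cos\theta_\ell=\frac{\ell^2+y-z}{2\ell\sqrt y},\qquad\ell^2\sin^2\theta_\ell=\psi(\ell^2).$$
For $\ell^2\le x$, the radial integrand is at most $d\,\psi(\ell^2)^{(d-1)/2}\le d\,h_x^{(d-1)/2}$. For $\ell^2\ge x\ge y-z$, both $\theta_\ell$ and $\ell^{d-1}(\sqrt x/\ell)^d$ decrease, so the same bound holds. The term $e^{-d}$ is negligible because $h_x\ge1/2$. ∎

**Lemma 4.** *Consider finitely many even rules, with parameter set $\mathcal X$. Let $1<y_1\le2$, and let $P$ be positive and continuous on $[1,y_1]$, with $P(y_1)\le\min\mathcal X$. Put*
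$$\Gamma(z)=\min_{x\in\mathcal X,\ y\in[1,y_1]}\frac{\max\{x,P(y)\}}{h_x(y,z)}.$$
*Suppose $\Gamma>P$ on $[1,y_1]$. Then for fixed $0<\Theta<\Gamma(1)$, every search succeeds within cost $\Theta^{d/2}$ with probability $o(1)$.*

*Proof.* By Mecke's formula, except with probability $e^{-d^2/2}$, the bounds in (E2) hold for every rule at every node of $B(0,R)$. After slightly increasing $\Theta$, we may therefore charge exactly $x^{d/2}$ per expansion and impose the budget $\Lambda=\Theta^{d/2}$.

Give the search all points of level at least $y_1$ for free. We may assume that it never repeats a pair of node and rule. Stop it as soon as it learns a point of level at most $z_0=1+d^{-1/2}$.

For $z\in[z_0,y_1]$, let $N(z)$ be the expected number of learned points of level at most $z$. Since $|r|^2\le z_0$ w.h.p., it suffices to prove $N(z_0)\to0$.

Fix $s$ of level less than $y_1$, and run the search on $X$ and on $X\cup\{s\}$ with the same randomness. By (E1), the runs agree until an expanded node accepts $s$. So the second run learns $s$ only if $s$ lies in the acceptance region of an expansion of the first. Mecke's formula and Lemma 3 give
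$$N(z)\le e^{o(d)}\,\mathbb E\sum_{\text{expansions }(p,x)}h_x\big(\min\{|p|^2,y_1\},z\big)^{d/2}+2^{d/2}e^{-d^2/2}.\tag{5}$$

Let $Q=\sup_zN(z)P(z)^{d/2}$, which is finite. Divide $[z_0,y_1]$ into $d$ equal intervals. For one rule and an interval with right endpoint $y$, the expected number of expansions at those levels is at most
$$\min\{\Lambda x^{-d/2},N(y)\}\le(\Lambda+Q)\max\{x,P(y)\}^{-d/2}.$$
The right side with $y=y_1$ also bounds the number of expansions above level $y_1$, because $P(y_1)\le x$. By continuity of $h_x$, (5) becomes
$$N(z)\le e^{o(d)}(\Lambda+Q)\,\Gamma(z)^{-d/2}.$$

By compactness, $\max P/\Gamma<1$. Hence $Q\le e^{-cd}(\Lambda+Q)$, and so $Q\le\Lambda$. Finally, $N(z_0)\le e^{o(d)}(\Theta/\Gamma(1))^{d/2}\to0$. ∎

### A.3 Proof For Theorem 2

Put $M=1/\sin\alpha$ and $x=M^2$.

**(a) Lower bound.** W.h.p. $r$ is not known initially, so at least one expansion is needed. By Theorem 1, this settles $\alpha\le45^\circ$.

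For $45^\circ<\alpha\le60^\circ$, we have $4/3\le x<2$. Put
$$y^*=\frac{x^2}{4(x-1)}=\frac1{\sin^22\alpha}\in(1,4/3].$$
On $[1,y^*]^2$, consider the symmetric function
$$S(y,z)=h_x(y,z)\sqrt{y/z}=\frac{2x(y+z)-x^2-(y-z)^2}{4\sqrt{yz}}.$$
Its derivative in $y$ has the sign of
$$x^2+(2x-4y)(y-z)+(y-z)^2\ge\tfrac{16}9-\tfrac83\cdot\tfrac13>0.$$
Thus $S$ strictly increases in both variables, and $S(y^*,y^*)=1$.

Take $1<y_1<y^*$ and $P(y)=x\sqrt{y_1/y}$. Then $\Gamma(z)=P(z)/S(y_1,z)>P(z)$, so Lemma 4 applies, with $\Gamma(1)=x/h_x(y_1,1)$. Moreover,
$$\frac{h_x(y^*,1)}x=1-\frac{(x+y^*-1)^2}{4xy^*}=1-\Big(\cos^3\alpha+\frac1{4\cos\alpha}\Big)^2=F(\alpha)^{-2}.\tag{6}$$
Taking $y_1$ close to $y^*$ proves (a).

**(b) Upper bound.** Angles between two points are measured at the query.

**1) Radii.** Let $\rho^*=1/\sin2\alpha$ if $\alpha>45^\circ$, and $\rho^*=1$ otherwise. For $\rho>\rho^*$, two points at radius $\rho$ and angle $\theta=\arcsin(1/\rho)$ are at distance $1/\cos(\theta/2)<M$.

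By compactness, there are radii $R=\rho_0>\dots>\rho_J$, with $\rho_J\in(\rho^*,\sqrt2)$ as close to $\rho^*$ as we wish, and acute angles $\theta_1,\dots,\theta_J$, such that:

- $\rho_i\sin\theta_i>1$;
- points at radii $\rho_{i-1},\rho_i$ and angle at most $\theta_i$ are at distance less than $M$.

Choose $\beta$ just below the supremum of the acute angles at which points of radii $\rho_J$ and $1$ are at distance less than $M$. For $\theta=\arcsin(1/\rho_J)$ we have $2\rho_J\cos\theta<\rho_J+1$. Moving one end of the chord above radially to the unit sphere therefore shortens it, so we can ensure $\rho_J\sin\beta>1$.

We can also make $\sin\beta$ arbitrarily close to $M/F(\alpha)$. For $\alpha\le45^\circ$, the limiting angle is $90^\circ$. For $\alpha>45^\circ$, the triangle with sides $\rho^*,1,M$ has squared height $h_x(y^*,1)$ over the side $\rho^*$, and (6) applies.

Choose $M'<M$ and a small $\omega>0$ so that all these distances stay below $M'$ when the radii change by at most $\omega$. Let $X_i$ be the data points with radii in $(\rho_i-\omega,\rho_i)$. For small $\omega$, these shells are disjoint and lie outside $B(0,1+\omega)$, and $X_0$ is known initially.

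**2) An ideal descent.** Condition on $|r|$, which lies in $(1-\omega,1+\omega)$ w.h.p. Then $X'=X\setminus\{r\}$ is Poisson outside $B(0,|r|)$, and the direction of $r$ is uniform and independent of $X'$.

*Link* $p\in X_{i-1}$ to $s\in X_i$ when their angle is below $\theta_i$. Link $p\in X_J$ to $r$ when their angle is below $\beta$. The number of links between a given node and an adjacent shell is Poisson with exponentially large mean, as is the number of links into $r$. By Chernoff and union bounds, w.h.p. all these numbers, and all $|X_i|$, are within a factor $1+o(1)$ of their means.

Start at a uniform point of $X_0$ and follow uniformly random links to $X_J$. By induction, at each stage the node and the link are uniform up to a factor $1+o(1)$. The last node is therefore linked to $r$ with probability $(1+o(1))\mu(\beta)$.

**3) Pruning.** Call a link $(p,s)$ *blocked* if some $s'\in X'\setminus\{p,s\}$ has $|s'-p|\le|s-p|$ and $\angle sps'<\alpha$. The region for $s'$ has volume at most $\mu(\alpha)M'^d\le e^{-cd}$. By Mecke's formula and Markov's inequality, w.h.p. only an $o(1)$ fraction of the links at each stage is blocked, including the links into $r$.

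Whether the descent uses a blocked link before reaching $X_J$ does not depend on the direction of $r$. Averaged over that direction, the probability that it does so and ends at a node linked to $r$ is $o(\mu(\beta))$. Apply Markov's inequality once more. W.h.p. over $X$, the descent reaches $r$ through unblocked links with probability at least $\mu(\beta)/2$.

**4) The search.** Start at a uniform point of $X_0$. Expand the current node and move to a uniformly random linked out-neighbor in the next shell. Stop if there is none, or after expanding a node of $X_J$.

If $(p,s)$ is unblocked, the list of $p$ contains $s$ or $r$. Couple the search to follow the ideal descent whenever the ideal link is an edge. Each run then learns $r$ with probability at least $\mu(\beta)/2$, so $\lceil d/\mu(\beta)\rceil$ independent runs succeed w.h.p. By Theorem 1, they cost at most $(M/\sin\beta)^{d+o(d)}$. For suitable $\rho_J$ and $\beta$, this is below $(F(\alpha)+\varepsilon)^d$.

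**(c) The optimal angle.** The function $F$ decreases on $(0,45^\circ]$. On $[45^\circ,60^\circ]$, it is an increasing function of $\gamma^3+1/(4\gamma)$, where $\gamma=\cos\alpha$. This expression is strictly convex and has its minimum at $\gamma^4=1/12$. Its square there is $16\gamma^6=2/(3\sqrt3)$. ∎

### A.4 Proof For Theorem 3

Apply Lemma 4 with
$$P(y)=a-by,\qquad a=2.42,\quad b=5/6,\quad y_1=1.704.$$
Then $P(y_1)=1$, and $P<2$ on $[1,y_1]$.

Fix $x>1$ and $y,z\in[1,y_1]$. Put $k=\min\{\max\{x,P(y)\},\,y+z\}$. We have $h_x(y,z)\le\psi(k)$ and $P(y)\le k\le\max\{x,P(y)\}$. In particular, $k+by\ge a$. By the inequality of arithmetic and geometric means,
$$k+y-z\ge k\Big(1-\frac za\Big)+y\Big(1-\frac{bz}a\Big)\ge2\sqrt{ky\Big(1-\frac za\Big)\Big(1-\frac{bz}a\Big)}.$$
Consequently,
$$\frac{h_x(y,z)}{\max\{x,P(y)\}}\le\frac{\psi(k)}k=1-\frac{(k+y-z)^2}{4ky}\le\frac za\Big(1+b-\frac{bz}a\Big).\tag{7}$$
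The right side does not depend on $x$ or $y$, so it bounds $1/\Gamma(z)$ for every family of rules.

Put $u=bz/a\in[0,1]$. By (7),
$$\frac{P(z)}{\Gamma(z)}\le2.904\;u(1-u)\Big(\frac{11}6-u\Big).$$
On $[0,1]$, the cubic is largest at $u=(17-\sqrt{91})/18$, where it equals $(272+182\sqrt{91})/5832$. Since $\sqrt{91}<9.5394$,
$$\frac{P(z)}{\Gamma(z)}<\frac{2.904\cdot2008.1708}{5832}<\frac{5831.8}{5832}<1.$$
Thus Lemma 4 applies. Taking $z=1$ in (7) gives
$$\Gamma(1)\ge\frac{a^2}{(1+b)a-b}>1.6252>1.2748^2.\qquad∎$$
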